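# Combining Generalized Regression Neural Networks Pointwise in Time-Varying Environment: An Iterated Logarithm Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whether a generalized regression neural network (GRNN) follows a time-varying regression function at a given point depends on how its parameters suit the unknown nonstationarity. We combine any countable family of networks into one network that inherits their success point by point. The regression functions are arbitrary. The inputs are i.i.d., or have conditional densities bounded above and below with respect to an unknown measure, and the noise is centered with a known bound on its variance. With probability one, at almost every point: 1) the combined network tracks the regression if some member of the family tracks it there; 2) if a member makes at most $b(N)$ errors larger than $r$ there in $N$ steps, the combined network makes $O(1+b(N)\ln\ln(b(N)+16))$ errors larger than $2r+\delta$, for every $\delta>0$ and every nondecreasing sequence $b$. For regularly growing $b$, noise-free examples with two networks show that the iterated logarithm cannot be removed. Thus pointwise convergence with probability one can always be inherited, whereas pointwise convergence of time averages cannot. Nor can convergence in probability.**

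***Index Terms*—Combination of estimates, generalized regression neural networks (GRNN), iterated logarithm, pointwise convergence, time-varying environment.**

## I. Introduction

The generalized regression neural network (GRNN) is the kernel estimate of Nadaraya [15] and Watson [21], in the network form given by Specht [18]. For a fixed regression function, suitable estimates of this kind converge with probability one at almost every point, whatever the input distribution [5], [20]. Rutkowski [17] considered plants

$$Y_n=\phi_n^*(X_n)+Z_n \tag{1}$$

whose regression function $\phi_n^*$ changes with $n$. His estimate is the quotient of

$$\hat R_{n+1}(x)=\hat R_n(x)+a_{n+1}\big[Y_{n+1}K_{n+1}(x,X_{n+1})-\hat R_n(x)\big] \tag{2}$$

and a recursive density estimate. He found conditions under which its error at a given point $x$ tends to zero; see also [7].

These conditions tie the gain $a_n$ and the kernel $K_n$ to the type and speed of the nonstationarity. The designer therefore has many networks, each correct in some environments, and does not know which one to use. In [17] the variety of nonstationary processes is taken to rule out a universal method. This suggests the following question. *Can arbitrary networks be merged into one that, at each point $x$, does as well as the network which happens to be right at $x$?*

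The difficulty is that the point $x$ is typically never sampled, and errors measured at other points can mislead. For example, let $\phi_n^*=0$ with uniform inputs on $[0,1]$. Let one network be the indicator of $[0,n^{-1/2}]$, and another the indicator of an interval of length $1/n$ that sweeps $[0,1]$ again and again. The first converges at every $x>0$ and the second at no point. Yet the second has the smaller integrated error.

Three groups of earlier results are close to our question.

a) Lepski's method [12] adapts pointwise, and a related rule selects the observation horizon under unknown drift [14]. Both use an ordered family of smoothers with explicit bounds on the stochastic error. They do not apply to arbitrary networks.

b) Prediction with expert advice [3], [13] combines arbitrary estimates. It has been applied to nonstationary processes [9] and localized to subsets of the input space [4], [8]. It controls sums of losses at the sampled inputs. Recent bounds for weighted risk minimization under drift [1] likewise concern an integrated risk.

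c) Noguchi [16], Kosoy [11], and Wu and Santhanam [22] obtain convergence without time averaging from countably many rules or models. These are the closest results known to us. They concern the forecast of the next observation, and give no conclusion at a fixed input $x$.

Under Conditions A and B of Section II, which do not restrict $\phi_n^*$, we prove the following.

1) One network tracks the regression, with probability one, at almost every point at which any member of a given countable family tracks it. The successful member may depend on the point and on the data.

2) After abrupt changes every network errs for a while, so we also count errors. If a member errs $b(N)$ times at $x$ in $N$ steps, then, for almost every such $x$, the combined network errs at most of order $b(N)\ln\ln b(N)$ times. The error threshold is slightly more than doubled. The nondecreasing sequence $b$ need not be known.

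3) For regularly growing $b$, such as $N^t$ with $0<t<1$, no method improves this order, even for two networks and noise-free data.

4) Neither pointwise convergence of time averages nor pointwise convergence in probability can be inherited in general.

The comparison of 1) and 4) reverses the usual picture, in which time averages are the easy case.

Sections II and III describe the problem and the network. Section IV states the main theorems and Section V applies them. Sections VI and VII contain the negative results. Proofs of the theorems are collected in the Appendix.

## II. Problem Description

Let $(X_n,Y_n)$, $n=1,2,\ldots$, take values in $R^p\times R$ and satisfy (1). Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ pairs. The functions $\phi_n^*$ are Borel, and may also depend on the first $n-1$ pairs. They need not be bounded, smooth, or slowly varying.

*Condition A:* There are a probability measure $\mu$ on $R^p$ and a constant $\Lambda\ge1$, both unknown, such that the conditional law of $X_n$ given $\mathcal F_{n-1}$ has a density $f_n$ with respect to $\mu$, and

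$$\Lambda^{-1}\le f_n\le\Lambda. \tag{3}$$

I.i.d. inputs with any distribution satisfy this with $\Lambda=1$.

*Condition B:* For a known constant $\sigma$,

$$E[Z_n\mid\mathcal F_{n-1},X_n]=0,\qquad E[Z_n^2\mid\mathcal F_{n-1},X_n]\le\sigma^2. \tag{4}$$

By a *network* $A$ we mean any sequence of real Borel functions

$$A_n(x)=A_n(X_1,Y_1,\ldots,X_{n-1},Y_{n-1};x).$$

It *tracks* the regression at $x$ if $A_n(x)-\phi_n^*(x)\to0$. Its number of errors at $x$ is

$$M_N(A,r;x)=\#\{n\le N:\ |A_n(x)-\phi_n^*(x)|>r\}. \tag{5}$$

Let $P$ be the law of the data sequence $\omega$, and put $\bar P=P\times\mu$. *Almost everywhere* (a.e.) refers to $\bar P$. By Fubini's theorem it means "with probability one, for $\mu$-almost every $x$." An exceptional set of points is unavoidable, because changing $\phi_n^*$ on a $\mu$-null set does not affect the data.

The symbol $O(1)$ denotes a bound that may depend on $(\omega,x)$ but not on $N$. We write

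$$L(u)=\ln\ln(u+16),\qquad u\ge0,$$

so that $L\ge1$.

## III. Presentation of the Combined Network

Let $A^1,A^2,\ldots$ be the given networks. The combined network consists of *units*. Each unit bets that one of the $A^k$ is accurate on some cube. For $0<\gamma\le1$ define the payoff function

$$T_\gamma(y)=T\!\left(\frac{\gamma y}{2(1+\sigma^2)}\right),\qquad T(y)=\frac{y}{1+|y|}. \tag{6}$$

### A. Units

Number by $i=1,2,\ldots$ all *types* $(k,r,\varepsilon,\lambda,Q)$. Here $k$ is the index of a network, $r>0$, $\varepsilon\in(0,1]$ and $\lambda\in(0,1/4]$ are rational, and $Q\subset R^p$ is a half-open dyadic cube.

A unit is a sequence of positive integers $e=(i,J,l_J,\ldots,l_{j-1})$ with $j\ge J$. It has the parameters of type $i$, and $j$ is its *level*. Units $(i,J)$, for which $j=J$, are *roots*. The units $(e,l)$, $l\ge1$, are the *children* of $e$. The activation function and the initial weight of $e$ are

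$$\psi_e(y)=\operatorname{sign}(y)\min\{1,(|y|-r-\varepsilon)_+/\varepsilon\}, \tag{7}$$

$$w_e=2^{-i-J-j}\prod_{m=J}^{j-1}\frac1{l_m(l_m+1)}. \tag{8}$$

Note that $\sum_ew_e\le1$.

A working unit stores a weight $W_{e,n}$, a *clock*, its own expenditure $u_{e,n}(x)$, and an inherited expenditure $v_e(x)$. It starts with weight $w_e$, clock $0$ and $u=0$, and it never stops.

The root $(i,J)$ starts at step $i+J$, with $v=0$. If the clock of $e$ first reaches or exceeds $l$ during step $n$, then the child $(e,l)$ starts at step $n+1$, with $v_{(e,l)}=v_e+u_{e,n+1}$.

### B. One Step of the Algorithm

At step $n$ each working unit offers at $x$ the stake

$$g_{e,n}(x)=\lambda\,\big(u_{e,n}(x)+j^{-2}\big)\,\mathbf 1\{x\in Q,\ u_{e,n}(x)+v_e(x)<1\}. \tag{9}$$

Thus $0\le g_{e,n}\le2\lambda\le1/2$. The output $\hat\phi_n(x)$ is the solution $y$ of least absolute value of

$$\sum_eW_{e,n}\,g_{e,n}(x)\,\psi_e\big(A_n^{k}(x)-y\big)=0, \tag{10}$$

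where the sum is over working units and $k=k(e)$. The stakes actually placed, and the new expenditures, are

$$s_{e,n}(x)=g_{e,n}(x)\big|\psi_e\big(A_n^k(x)-\hat\phi_n(x)\big)\big|,\qquad u_{e,n+1}=u_{e,n}+2^{-j}s_{e,n}. \tag{11}$$

Now $(X_n,Y_n)$ is observed, and the clock of each unit advances by $s_e=s_{e,n}(X_n)$. A unit with $s_e>0$ is *upper* if $A_n^k(X_n)>\hat\phi_n(X_n)$, and *lower* otherwise. By (10), the sum of $W_{e,n}s_e$ has the same value $V$ in the two groups. For every upper unit $e$ and lower unit $e'$, with parameters $\varepsilon$ and $\varepsilon'$, the signed amount

$$\frac{W_{e,n}s_e\,W_{e',n}s_{e'}}{V}\;T_{(\varepsilon+\varepsilon')/2}\!\left(Y_n-\hat\phi_n(X_n)-\frac{\varepsilon-\varepsilon'}2\right) \tag{12}$$

is moved from the weight of $e'$ to the weight of $e$. All transfers are simultaneous. They define $W_{e,n+1}$.

A unit has at most one new child per step, so the sum in (10) is finite. Transfers preserve the total weight and change each weight by at most half of its value. Hence $0<W_{e,n}\le1$. The left side of (10) is continuous and nonincreasing in $y$, nonnegative for very negative $y$, and nonpositive for large $y$. Its zeros form a nonempty closed interval, and $\hat\phi_n$ is a well-defined Borel function.

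Choosing a forecast that balances a countable set of bets is the idea of defensive forecasting [19], used also in [11]. Pairwise comparisons [6], bounded payoffs [2], experts restricted to subsets [8], and weights on switching times [10] are also known devices.

The new ingredient is (9). A unit can spend only a bounded amount at any one point, so the points where its network fails cost it no more than a multiple of their measure. Moreover, its stake grows geometrically from a multiple of $j^{-2}$. Then $2^j$ errors at a point cost only a small fraction of what was spent there, plus a term summable in $j$. On the other hand, about $2^j\ln j$ disagreements with the output exhaust the budget. This produces the iterated logarithm.

## IV. Convergence of the Combined Network

**Theorem 1 (number of errors at a point).** *Let Conditions A and B hold. Fix $k$, $r\ge0$, $0<\delta\le1$, and a nondecreasing sequence of numbers $b(N)\ge0$. Put $C=2^{19}\Lambda^2(1+\sigma^2)\delta^{-2}$. Almost everywhere on the set where*

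$$M_N(A^k,r;x)\le b(N)+O(1), \tag{13}$$

*we have*

$$\#\{n\le N:\ |\hat\phi_n(x)-A_n^k(x)|>r+\delta\}\le C\,b(N)L(b(N))+O(1) \tag{14}$$

*and*

$$M_N(\hat\phi,2r+\delta;x)\le C\,b(N)L(b(N))+O(1). \tag{15}$$

The network does not depend on $k$, $r$, $\delta$, $b$, $\Lambda$ or $\mu$. The set where (13) holds may be random, of small measure, and nowhere dense. Nothing is assumed about $A^k$ outside it.

**Theorem 2 (pointwise convergence with probability one).** *Under Conditions A and B,*

$$\limsup_n|\hat\phi_n(x)-\phi_n^*(x)|\le2\inf_k\limsup_n|A_n^k(x)-\phi_n^*(x)|\quad\text{a.e.} \tag{16}$$

*In particular, with probability one, $\hat\phi$ tracks the regression at $\mu$-almost every point at which some $A^k$ tracks it. This remains true if all units other than the roots are removed.*

*Remark 1:* The reduced network of Theorem 2 has fewer than $n^2$ units at step $n$. The full network may have exponentially many. In both, evaluation at a new point requires running (9)–(11) at that point from the beginning, with the stored weights.

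*Remark 2:* If the noise is conditionally symmetric, its variance bound need not be known. The network run with $\sigma=1$ satisfies both theorems, with a different constant $C$. This is verified after Lemma 1 in the Appendix.

## V. Networks Based on the Parzen and Orthogonal Series Kernels

The networks designed in [17] use gains $a_n=c_1n^{-a}$, together with Parzen bandwidths $c_2n^{-H}$ or series lengths $[c_3n^{H}]$, chosen separately in the numerator and denominator. They also use the current pair $(X_n,Y_n)$. The convergence conditions of [17] imply $\phi_{n+1}^*(x)-\phi_n^*(x)\to0$, so delaying these networks by one step preserves the convergence proved there. We set their output to zero when the denominator vanishes.

**Corollary 1.** *Let the $A^k$ be all these delayed networks with rational parameters, for countably many Parzen kernels and orthogonal systems. Under Conditions A and B, with probability one, $\hat\phi$ tracks the regression at almost every point at which any of them does.*

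The designer thus need not know whether the nonstationarity is multiplicative, additive, a change of scale or a moving argument, nor how fast it is. Different kernels and gains may succeed in different parts of the input space. Any countable collection of other estimates can be added to the list without losing the guarantee.

For classification we obtain a pointwise counterpart of the mistake bound of [13].

**Corollary 2.** *Let Condition A hold, let $Y_n$ and all $A_n^k$ take values $\pm1$, and take $\sigma=1$. Fix $k$ and a nondecreasing sequence $b\ge1$. Consider the set where $\liminf_n|\phi_n^*(x)|>0$ and $A_n^k(x)$ differs from the Bayes decision $\operatorname{sign}\phi_n^*(x)$ in $O(b(N))$ of the first $N$ steps. Almost everywhere on this set, $\operatorname{sign}\hat\phi_n(x)$ differs from the Bayes decision in $O(b(N)L(b(N)))$ of the first $N$ steps.*

Indeed, suppose that $|\phi_n^*(x)|\ge\gamma$ for large $n$, with $\gamma\in(0,1)$ rational. A correct decision is then within $1-\gamma$ of $\phi_n^*(x)$. Apply (14) with $r=1-\gamma$, $\delta=\gamma/2$ and an integer multiple of $b$. At the steps not counted in (14), $\hat\phi_n(x)$ has the sign of $A_n^k(x)$.

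## VI. Necessity of the Iterated Logarithm

For mistakes at the sampled inputs, combining experts costs a constant factor and an additive constant [13]. At a fixed point the cost is larger.

**Theorem 3.** *Let $b\ge0$ be nondecreasing and unbounded, with $b(2N)\le2b(N)$ and $b(N)L(b(N))=O(N)$. Let the inputs be i.i.d. uniform on $[0,1)$. Let the noise be zero or, more generally, i.i.d., integer-valued, independent of the inputs, and subject to (4). There exist two networks $A^+,A^-$ with values in $[-1,1]$, a constant $c>0$, and a class $\Phi$ of deterministic sequences $\phi_n^*:[0,1)\to[-2,2]$ with the following properties.*

*i) For each member of $\Phi$, one of the two networks satisfies (13) almost everywhere, for every $r>0$.*

*ii) For every network $\tilde\phi$ there is a member of $\Phi$ for which*

$$\bar P\big\{M_N(\tilde\phi,\tfrac12;x)\ge c\,b(N)L(b(N))\ \text{for infinitely many }N\big\}\ge\tfrac13. \tag{17}$$

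The network $\tilde\phi$ may be designed with full knowledge of $A^\pm$, $\Phi$ and $b$. Taking $r=1/8$ and $\delta=1/4$ in Theorem 1 shows that the orders in (15) and (17) agree.

*Remark 3:* Integer-valued noise is used only to let $A^\pm$ read information from the observations. For other i.i.d. noise, including Gaussian noise, the proof gives (17) for every combining rule that sees the two networks only through their past and present output functions. In that version the networks are chosen together with the plant.

## VII. Other Modes of Convergence

### A. Time Averages

Theorems 1 and 3 give the exact frequency of errors below which convergence of time averages survives combination.

**Corollary 3.** *a) Let Conditions A and B hold. Almost everywhere on the set where some $A^k$ has $M_N(A^k,r;x)=o(N/L(N))$ for all $r>0$, we have $M_N(\hat\phi,r;x)=o(N)$ for all $r>0$.*

*b) With $O(N/L(N))$ in place of $o(N/L(N))$, no method of combination has this property. Moreover, there is a class of noise-free plants on each of which one of two fixed networks $A$ satisfies*

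$$\frac1N\sum_{n\le N}\big(A_n(x)-\phi_n^*(x)\big)^2\to0\quad\text{a.e.},$$

*although no single network satisfies this on the whole class.*

For a), fix $k$ and a rational $r$. By Egorov's theorem, $M_N(A^k,r;x)L(N)/N\to0$ uniformly on the set in question, apart from a subset of arbitrarily small measure. Let $b(N)$ be the supremum of $M_N(A^k,r;x)$ over the remaining part. Then $b(N)L(b(N))=o(N)$, and (15) applies with any $\delta$. For b), take $b(N)=N/L(N)$ in Theorem 3. Then $b(N)L(b(N))\sim N$.

### B. Convergence in Probability

In [17], convergence in probability and convergence with probability one are developed side by side. With respect to combination they behave differently.

**Theorem 4.** *Let the inputs be i.i.d., and let the noise be i.i.d. standard Gaussian and independent of them. There are two networks, and a class of deterministic sequences $\phi_n^*\in[-1,1]$ that are constant in $x$, with the following properties. For each member of the class, the error of one of the two networks tends to zero in mean square. No network has an error that tends to zero in probability, at $\mu$-almost every $x$, for all members.*

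### C. Speed of Convergence

We count errors of a fixed size because a speed of convergence cannot be inherited at all steps. Let $0<\rho_n\to0$, and choose an infinite set $I$ with $\sum_{n\in I}\rho_n^2<\infty$. Each of the plants $\phi_n^*=0$ and $\phi_n^*=\rho_n\mathbf 1\{n\in I\}$ is reproduced exactly by a fixed network. Under Gaussian noise their laws are mutually absolutely continuous. Hence no network has error $o(\rho_n)$ with probability one for both.

## VIII. Summary and Discussions

Under Conditions A and B, a universal tool for pointwise tracking exists relative to any countable family of methods. One network converges with probability one at almost every point where any of them does. When errors keep recurring, the price of combination is an iterated logarithm of their number, and in general it must be paid. For time averages and for convergence in probability, even two networks cannot always be combined.

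The results are asymptotic, and we have not tried to make the constant $C$ or the number of units practical. We do not know whether the iterated logarithm is still necessary when the noise is Gaussian, the plant is deterministic, and the combining rule may rerun the networks on modified data.

## Appendix

Consider a unit $e$ with parameters $k$, $r_e$, $\varepsilon$, $\lambda$. For a number $r\le r_e$ put

$$\chi_n(x)=\mathbf 1\{|A_n^k(x)-\phi_n^*(x)|>r\},\qquad\kappa=\frac{\varepsilon^2}{16(1+\sigma^2)}.$$

**Lemma 1.** *If $\lambda\le\kappa/4$, then at every step at which $e$ works,*

$$E\Big[\ln\frac{W_{e,n+1}}{W_{e,n}}\,\Big|\,\mathcal F_{n-1}\Big]\ge\frac{\kappa}{2\Lambda}\int s_{e,n}\,d\mu-2\Lambda\int s_{e,n}\chi_n\,d\mu. \tag{18}$$

*Proof:* The function $T$ is odd and increasing, $|T|\le1$, and $T(y)\ge y-y^2$. Let $EZ=0$, $EZ^2\le\sigma^2$, $0<\gamma\le1$ and $y\ge\gamma$. With $a=\gamma/(2(1+\sigma^2))$ we get

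$$ET_\gamma(y+Z)\ge ET_\gamma(\gamma+Z)\ge a\gamma-a^2(\gamma^2+\sigma^2)\ge\frac{\gamma^2}{4(1+\sigma^2)}. \tag{19}$$

Condition on $\mathcal F_{n-1}$ and $X_n$. If $s_e=0$, the weight does not change. Suppose that $e$ is upper. By (12),

$$W_{e,n+1}=W_{e,n}(1+s_eG),$$

where $G$ is a convex combination, with coefficients fixed by the conditioning, of the variables $T_\gamma(Y_n-z)$. Here

$$\gamma=\frac{\varepsilon+\varepsilon'}2\in\Big[\frac\varepsilon2,1\Big],\qquad z=\hat\phi_n(X_n)+\frac{\varepsilon-\varepsilon'}2.$$

By (7), $A_n^k(X_n)>\hat\phi_n(X_n)+r_e+\varepsilon$. If $\chi_n(X_n)=0$, it follows that

$$\phi_n^*(X_n)>\hat\phi_n(X_n)+\varepsilon=z+\gamma.$$

By (19), the conditional mean of $G$ is then at least $\kappa$. The same holds for a lower unit, with all signs reversed. Since $|G|\le1$ and $\kappa\le1$, the conditional mean of $G$ is always at least $\kappa-2\chi_n(X_n)$.

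As $s_e\le2\lambda\le\kappa/2$, we have

$$\ln(1+s_eG)\ge s_eG-s_e^2\ge s_e(G-\kappa/2).$$

Integrating over $X_n$ and using (3) gives (18). ∎

For Remark 2, let $Z$ be symmetric with variance at most $\sigma_1^2$, where $\sigma_1>0$. By Chebyshev's inequality,

$$ET_\gamma(\gamma+Z)=\tfrac12E\big[T_\gamma(Z+\gamma)-T_\gamma(Z-\gamma)\big]\ge\tfrac38\min_{|z|\le2\sigma_1}\big[T_\gamma(z+\gamma)-T_\gamma(z-\gamma)\big].$$

The right side has a positive minimum over $\gamma\in[\varepsilon/2,1]$. This minimum can replace $\kappa$ in Lemma 1 and in the proof below, which uses Condition B only through Lemma 1.

*Proof of Theorem 1:* Choose rational numbers

$$r'\in(r,r+\delta/3),\qquad\varepsilon\in[\delta/4,\delta/3],\qquad\lambda\in\Big[\frac{\kappa}{16\Lambda^2},\frac{\kappa}{8\Lambda^2}\Big],$$

with $\kappa$ as above. Then $r'+2\varepsilon\le r+\delta$ and $80/\lambda+1\le C$.

Let $D_N(x)$ be the left side of (14). We have

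$$M_N(\hat\phi,2r+\delta;x)\le M_N(A^k,r;x)+D_N(x).$$

It is therefore enough to show, for each positive integer $c_0$, that the set

$$S=\Big\{(\omega,x):\ M_N(A^k,r;x)\le b(N)+c_0\ \text{for all }N,\quad\sup_N\Big[D_N(x)-\frac{80}{\lambda}b(N)L(b(N))\Big]=\infty\Big\}$$

is $\bar P$-null. Suppose that it is not.

*Step 1: Localization.* Fix $0<\eta<\kappa/(32\Lambda^2)$. Let $\mathcal D_m$ be the $\sigma$-field generated by the dyadic cubes of side $2^{-m}$. By the martingale convergence theorem, $\bar P(S\mid\mathcal F_m\otimes\mathcal D_m)\to1$ a.e. on $S$.

For some $m$, the set where this conditional probability exceeds $1-\eta$ thus has positive measure. This set is a countable disjoint union of products of an event in $\mathcal F_m$ and a cube of side $2^{-m}$. Hence there are $\Omega_0\in\mathcal F_m$ and a dyadic cube $Q$ such that $B=\Omega_0\times Q$ satisfies

$$\bar P(B)>0,\qquad\bar P(B\setminus S)\le\eta\bar P(B). \tag{20}$$

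Let $i$ be the number of the type $(k,r',\varepsilon,\lambda,Q)$. Take $J>m$ with $2^{J-1}\ge c_0$. At the end we shall let $J\to\infty$, with $i$ and $B$ fixed.

*Step 2: A line of descendants.* We select units $e_J,e_{J+1},\ldots$, where $e_j$ has level $j$, which are *in charge* during consecutive time intervals. The selection belongs to the proof only.

The root $e_J=(i,J)$ takes charge when it starts. A step $n$ at which $e_j$ is in charge is called *regular* if $b(n)\le2^{j-1}$, and *late* otherwise. The unit $e_j$ stays in charge up to and including the first late step during which its clock reaches a new positive integer $l_j$. The child $e_{j+1}=(e_j,l_j)$ starts at the next step and takes charge. If there is no such step, $e_j$ stays in charge forever, and we put $l_j=l_{j+1}=\cdots=0$.

The unit in charge at step $n$, and whether that step is regular, are determined by $\mathcal F_{n-1}$. Since $b$ is nondecreasing, the regular steps of $e_j$ form an initial, possibly empty, segment of its working life.

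If $e_j$ is in charge at step $n$, put $d_n(x)=2^{-j}s_{e_j,n}(x)$. Let $U_j(x)$ be the sum of $d_n(x)$ over these steps, and let $U=\sum_jU_j$. By (11) and the rule of inheritance, $\sum_{t<n}d_t$ equals the quantity $u+v$ of the unit in charge at step $n$. By (9), $U$ vanishes outside $Q$, and

$$0\le U\le2. \tag{21}$$

*Step 3: $U\ge1$ on $B\cap S$.* Suppose that $x\in Q$ and $U(x)<1$. Then the indicator in (9) always equals one for the unit in charge.

While $e_j$ is in charge, the quantity $u_{e_j,n}(x)+j^{-2}$ starts at $j^{-2}$, never decreases, and stays below $2$. At each step counted in $D_N(x)$ we have $|\psi_{e_j}|=1$, so this quantity is multiplied by $1+\lambda2^{-j}$. There are consequently at most $2^{j+1}\lambda^{-1}\ln(2j^2)$ such steps at level $j$. If $e_j$ is in charge at step $N$, summation over the levels gives

$$D_N(x)\le i+J+2^{j+2}\lambda^{-1}\ln(2j^2). \tag{22}$$

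For $j=J$ this is a constant. For $j>J$ some earlier step was late at level $j-1$, and so

$$2^j<4b(N)\le(b(N)+16)^{3/2}.$$

Then $j\le3\ln(b(N)+16)$ and $\ln(2j^2)\le5L(b(N))$. The right side of (22) is at most $i+J+80\lambda^{-1}b(N)L(b(N))$. Therefore $(\omega,x)\notin S$.

*Step 4: The cost of errors on $S$.* Let $(\omega,x)\in S$. At most $2^{j-1}+c_0\le2^j$ regular steps of $e_j$ have $\chi_n(x)=1$. At each of them, $d_n(x)\le2^{-j}\lambda(U_j(x)+j^{-2})$. Hence

$$\sum_{n\text{ regular}}d_n\chi_n\le\lambda U+\lambda\sum_{j\ge J}j^{-2}\quad\text{on }S. \tag{23}$$

Outside $S$ the left side is at most $2$, by (21).

*Step 5: The clocks.* Given $\mathcal F_{n-1}$, the expected advance at step $n$ of the clock of the unit $e_j$ in charge is $2^j\int d_nf_n\,d\mu$.

During all the late steps of $e_j$ its clock advances by at most $2$. Indeed, it reaches no new integer before the last of these steps, and one step adds at most $1/2$. By (3),

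$$\int\sum_{n\text{ late}}d_n\,d\bar P\le\sum_{j\ge J}2\Lambda2^{-j}=4\Lambda2^{-J}. \tag{24}$$

By (3) and (21), the expected advance during the whole charge of $e_j$ is at most $\Lambda2^{j+1}$. Thus $El_j\le\Lambda2^{j+1}$, and Jensen's inequality gives $E\ln(1+l_j)\le\ln(1+\Lambda2^{j+1})$. From (8),

$$E\Big[\ln\frac1{w_{e_j}};\ e_j\text{ exists}\Big]\le(i+2j)\ln2+2\sum_{t=J}^{j-1}\ln(1+\Lambda2^{t+1})\le c_1j^2, \tag{25}$$

where $c_1$ depends only on $i$ and $\Lambda$.

*Step 6: The weights.* Fix a finite horizon. The sum of $\ln(W_{e_j,n+1}/W_{e_j,n})$ over the regular steps of $e_j$ up to this horizon telescopes. It is at most $\ln(1/w_{e_j})$, because the weight starts at $w_{e_j}$ and never exceeds $1$.

Multiply this inequality by $2^{-j}\mathbf 1_{\Omega_0}$, sum over $j$, and take expectations. The increments are bounded, and $\Omega_0\in\mathcal F_{n-1}$ at every step involved, so Lemma 1 applies to each term. Let the horizon tend to infinity, which (21) permits. With (25) we obtain

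$$\frac{\kappa}{2\Lambda}\int_B\sum_{n\text{ regular}}d_n\,d\bar P\le2\Lambda\int_B\sum_{n\text{ regular}}d_n\chi_n\,d\bar P+c_1\sum_{j\ge J}j^22^{-j}.$$

By (23) and (24), as $J\to\infty$,

$$\Big(\frac{\kappa}{2\Lambda}-2\Lambda\lambda\Big)\int_BU\,d\bar P\le4\Lambda\bar P(B\setminus S)+o(1).$$

The bracket is at least $\kappa/(4\Lambda)$. By Step 3, the integral is at least $\bar P(B\cap S)$ for every admissible $J$. Letting $J\to\infty$ and using (20), we get

$$\frac{\kappa}{4\Lambda}(1-\eta)\le4\Lambda\eta<\frac{\kappa}{8\Lambda}.$$

This is impossible, since $\eta<1/2$. ∎

*Proof of Theorem 2:* Apply Theorem 1 with $b\equiv0$, for all $k$ and all rational $r$ and $\delta$. Outside one null set, $\limsup_n|A_n^k(x)-\phi_n^*(x)|<r$ implies $\limsup_n|\hat\phi_n(x)-\phi_n^*(x)|\le2r+\delta$. This gives (16).

For $b\equiv0$ no step is late, so the proof of Theorem 1 follows a root only. Lemma 1 holds whichever other units are present. The children may therefore be removed. ∎

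*Proof of Theorem 3:* We use a standard device of cryptography: a sign is written as a product of random signs, so that it stays hidden if one factor is missing.

*Step 1: The time schedule.* Let $N_j$ be the least $N$ with $b(N)\ge4^j$. For large $j$ we have $b(N_j)\le2b(N_j-1)<2\cdot4^j$. Hence

$$b(2N_j)<4^{j+1},\qquad N_{j+1}>2N_j. \tag{26}$$

The assumption $b(N)L(b(N))=O(N)$ gives $4^j\ln j=O(N_j)$. We can therefore choose $0<a\le1/2$ and $j_0\ge2$ such that, for $j\ge j_0$, (26) holds and the numbers

$$q_j=\lceil\log_2j\rceil,\qquad t_j=\lfloor a4^j\rfloor$$

satisfy $1\le q_jt_j\le N_j$. *Stage* $j\ge j_0$ begins at step $N_j$ and consists of $q_j$ consecutive *rounds* of $t_j$ steps. The stages are disjoint. Outside them, $\phi_n^*=A_n^\pm=0$.

For stage $j$, divide $[0,1)$ into $m_j=2^{j+2}(q_jt_j)^2$ equal cells, numbered $h=1,\ldots,m_j$.

*Step 2: The plants.* A member of $\Phi$ is given by a sign $\theta$ and by signs $\zeta_{n,h}$, one for each step $n$ of a stage and each cell $h$ of that stage. Within a stage, let $\xi_{l,h}$ be the product of the $\zeta_{n,h}$ over the steps of round $l$. Call cell $h$ *alive* in round $l$ if $\xi_{l',h}=1$ for all $l'<l$.

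For $n$ in round $l$ of stage $j$ and $x$ in cell $h$, put

$$\phi_n^*(x)=\theta\,\xi_{l,h}\mathbf 1\{h\text{ is alive in round }l\}+2^{-j}\sum_{h'\ne h}2^{-h'}\mathbf 1\{\zeta_{n,h'}=1\}. \tag{27}$$

The first term is an integer and the second lies in $[0,2^{-j})$. The fractional part of $Y_n$ thus reveals $\zeta_{n,h'}$ for every cell $h'$ except the one containing $X_n$.

*Step 3: The networks.* Let $n$ be in round $l$ and $x$ in cell $h$. If no input from the earlier rounds of the stage fell in $h$, the observations show whether $h$ is alive in round $l$. If they show that it is, put $A_n^\pm(x)=\pm1$. In all other cases put $A_n^\pm(x)=0$.

The cell of $x$ receives an input during stage $j$ with probability at most $q_jt_j/m_j$. By the Borel–Cantelli lemma, a.e. this happens in finitely many stages only.

In any other stage, $|A_n^\theta(x)-\phi_n^*(x)|<2^{-j}$ except during a round in which the cell is alive and $\xi_{l,h}=-1$. There is at most one such round per stage. Since

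$$\sum_{j:\,N_j\le N}t_j\le\tfrac43a\,b(N)\le b(N),$$

assertion i) follows.

*Step 4: The sign $\theta$ is hidden.* Let $\theta$ and all $\zeta_{n,h}$ be independent fair signs. Let $x$ be uniform, and let the signs, the inputs, the noise and $x$ be independent.

Let $F$ be the event that, within each stage, all inputs fall in different cells. Then

$$\Pr(F)\ge1-\sum_j(q_jt_j)^2/m_j\ge3/4.$$

Fix the noise, the point $x$, and inputs for which $F$ occurs. Consider the map that changes the sign of $\theta$ and, at each step $n$ of each stage, the sign of $\zeta_{n,h}$ for the cell $h$ containing $X_n$. This map preserves the law of the signs.

It also preserves every $Y_n$. Indeed, the cell $h$ containing $X_n$ receives no other input during the stage. So in (27), at the point $X_n$, both $\theta$ and $\xi_{l,h}$ change sign, while the indicator is unaffected. The second term involves only unchanged signs. Consequently the map preserves the outputs of any network $\tilde\phi$.

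*Step 5: Long runs.* Let $G_j$ be the event that the cell $h$ of $x$ receives no input during stage $j$ and that $\xi_{l,h}=1$ in all $q_j$ rounds. The second requirement has probability $2^{-q_j}\ge1/(2j)$, independently for different $j$. The first fails only finitely often. By the second Borel–Cantelli lemma, infinitely many $G_j$ occur almost surely. On $G_j$ we have $|\phi_n^*(x)-\theta|<1/4$ throughout stage $j$.

For $\tau=\pm1$, let $H_\tau$ be the event that, for infinitely many $j$, $G_j$ occurs and $|\tilde\phi_n(x)-\tau|\ge1$ in at least half of the steps of stage $j$. Every real number is at distance at least $1$ from $+1$ or from $-1$. Hence $H_+\cup H_-$ has probability one.

The map of Step 4 preserves each $G_j$, and therefore $H_+$ and $H_-$, but it reverses $\theta$. It follows that

$$\Pr(F\cap H_\theta)=\Pr(F\cap H_{-\theta})\ge\tfrac12\Pr(F)\ge\tfrac38.$$

So some fixed choice of the signs gives $\bar P(H_\theta)\ge1/3$. On $H_\theta$, for infinitely many $j$,

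$$M_{2N_j}(\tilde\phi,\tfrac12;x)\ge q_jt_j/2.$$

By (26), the right side is at least $c\,b(2N_j)L(b(2N_j))$ for large $j$, with $c>0$ depending only on $a$. This proves ii). ∎

For Remark 3, supply $A^\pm$ with the signs $\zeta_{n,h}$ in advance, and let them produce the same outputs as in Step 3. These outputs involve no sign that is changed in Step 4. The map therefore preserves the data and both output functions, whatever the noise, and Step 5 applies unchanged.

*Proof of Theorem 4:* Divide time into consecutive stages $j=1,2,\ldots$. Stage $j$ consists of $m_j=\lceil100\cdot2^j\exp(j+1)\rceil$ blocks of $j+1$ steps. A member of the class is given by a sign $\theta$ and by one *active* block in each stage. In the active block of stage $j$, $\phi_n^*$ takes the values $1/j,2/j,\ldots,1,\theta$. Elsewhere it is zero.

Let $q=\lfloor\sqrt j\rfloor$. At the first $q$ steps of each block, $A^\pm$ outputs zero. At steps $q+1,\ldots,j$ it outputs the mean of the preceding $q$ responses. At step $j+1$ it outputs that mean multiplied by $\pm1$. The network $A^\theta$ has bias at most $q/j$ and variance at most $1/q$, so its error tends to zero in mean square.

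Now choose $\theta$ and the active blocks independently and uniformly. Given $\theta$, the $\chi^2$-divergence of the responses of stage $j$ from pure noise is at most

$$\frac{\exp(j+1)-1}{m_j}\le\frac{2^{-j}}{100}.$$

Given $\theta$, the stages are independent. The divergence for the first $j-1$ stages together is thus at most $\exp(0.01)-1$, and their total variation distance from pure noise is less than $1/16$. Their laws under $\theta=1$ and $\theta=-1$ are therefore within $1/8$ of each other.

Let $n_j$ be the last step of the active block of stage $j$. Given that block, the observations of stage $j$ before $n_j$ are independent of $\theta$ and of the earlier stages. So for every network $\tilde\phi$, every $x$ and every $j$,

$$\Pr\{|\tilde\phi_{n_j}(x)-\phi_{n_j}^*|\ge1\}\ge\tfrac12\big(1-\tfrac18\big).$$

Suppose the error tended to zero in probability at $\mu$-almost every $x$, for every member of the class. By bounded convergence, the integral of the left side with respect to $\mu$ would tend to zero. This is a contradiction. ∎
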